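\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\title{A Linear-Time Algorithm for Unbalanced 1D Transportation\\ with Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\maketitle

\begin{abstract}
In one-dimensional unbalanced optimal transport (1D UOT), $n$ sources on a line ship all their supply to $m$ sinks whose total capacity may be larger.
Gouvine solves this problem in time $\bigO((n+m)\log(n+m))$ when the cost is the distance, and in time $\bigO(nm\log(n+m))$ for other convex costs.
We give a deterministic algorithm that takes time $\bigO(n+m)$ on sorted points, for every convex cost and for arbitrary real supplies and capacities.
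It groups the $\Theta(nm)$ breakpoints of the objective into rectangular blocks, and almost never looks inside a block that the optimum does not pass through.
The bound is optimal, and holds for every Monge cost matrix with unimodal rows.
\end{abstract}

\section{Introduction}

Optimal transport (OT) asks for the cheapest way to ship mass from a set of sources to a set of sinks.
Instances on the real line are the basic subroutine of sliced methods in graphics and machine learning~\cite{bonneel,bai}, and they also arise in circuit placement~\cite{gouvine}.
The cost is usually a convex function of the displacement, such as its absolute value or its square.

If supply and demand are equal, a single scan of the sorted points solves the problem.
In the unbalanced problem (UOT) the sinks can absorb more than the sources offer, so one must also decide which demand is left unmet.
Write $N=n+m$ for the total number of sources and sinks.
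Gouvine~\cite{gouvine} solves 1D UOT in time $\bigO(N\log N)$ for the absolute value and $\bigO(nm\log N)$ for other convex costs. These bounds are for points that are already sorted.

We replace both bounds by $\bigO(N)$ (Theorem~\ref{thm:main}).
The algorithm is exact and deterministic, and accepts arbitrary real masses.
It evaluates $\bigO(N)$ entries of the cost matrix, and otherwise only adds, subtracts and compares.
Thus, for every convex cost, the unbalanced problem has the same complexity as the balanced one: sorting, followed by linear work.

\section{Prior work}

The balanced problem is solved by the northwest corner rule whenever the cost matrix is Monge~\cite{hoffman}.
For the unbalanced problem with cost $|u-v|$, Karp and Li~\cite{karpli} obtain linear time after sorting when all masses equal one.
With general masses, Aggarwal, Bar-Noy, Khuller, Kravets and Schieber~\cite{aggarwal} and Gouvine~\cite{gouvine} obtain $\bigO(N\log N)$.

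Aggarwal et al.\ also treat Monge matrices with unimodal rows, which they call bitonic and which include all convex costs.
They give an $\bigO(n\log m)$ algorithm for unit masses, and a weakly polynomial $\bigO(N\log M)$ algorithm for integer masses of total $M$.
We know of no published linear bound for general masses, even for the cost $|u-v|$.

Recent work has concentrated on unit masses.
The algorithms of~\cite{bonneel,bai} are quadratic in the worst case.
Optimal partial matchings of all cardinalities can be computed in time $\bigO(N\log N)$ for the cost $|u-v|$~\cite{chapel}, and $\bigO(pN\log^2N)$ for $|u-v|^p$ with integer $p$~\cite{angrick}.
The problems of~\cite{bai,chapel,angrick} allow points on both sides to be discarded, and our result does not cover them.

We use several existing ideas.
The positional encoding and its changes in cost come from~\cite{gouvine}; we attach positions to sinks instead of sources.
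Solving a convex isotonic problem one threshold at a time is standard~\cite{ahujaorlin,hochbaum}.
The recursive quartering of a sorted matrix is due to Frederickson and Johnson~\cite{fj}.
Heap selection~\cite{frederickson,kkzz} and Chazelle's soft heap~\cite{chazelle} serve as subroutines, and the double recursion in Algorithm~\ref{alg:refine} is modelled on the soft heap.
Lemma~\ref{lem:guess} runs the known priority queue algorithm for $L_1$ isotonic regression (see~\cite{rote}) on a soft heap.
Berendsohn, Gorbachev and Kozma~\cite{sync} use soft heaps in a similar way to evaluate a fixed sequence of heap operations.

\section{Algorithm}

We first write the cost as a convex function of a nondecreasing list of positions, and group its breakpoints into blocks.
The optimum passes through only $\bigO(N)$ blocks, which we call live.
We then describe a lazy test that compares a range of positions with a threshold.
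Two sweeps of such tests make up a round.
Each round either compares a constant fraction of the current blocks with the optimum, or uncovers many new live blocks.
Both outcomes pay for the round, which gives the linear bound.

\subsection{Problem statement}

Sources lie at $u_1<\dots<u_n$ and have supplies $s_i>0$. Sinks lie at $v_1<\dots<v_m$ and have demands $d_j>0$.
Coinciding sources, and coinciding sinks, can be merged beforehand.
Given a convex function $\varphi:\mathbb R\to\mathbb R$, let $c_{ij}=\varphi(u_i-v_j)$. The problem is
\begin{align*}
    &\text{minimize } &&\sum_{i,j} c_{ij}x_{ij}\\
    &\text{subject to } && \sum_{j} x_{ij} = s_i \quad (1\le i\le n),\qquad
    \sum_{i} x_{ij} \leq d_j \quad (1\le j\le m),\qquad x\ge 0 .
\end{align*}
Let $S_i=s_1+\dots+s_i$ and $D_j=d_1+\dots+d_j$, with $S_0=D_0=0$.
We assume $\Delta=D_m-S_n\geq0$ and $m\ge2$.
A solution is returned as the list of its nonzero entries.
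Adding, subtracting or comparing two reals takes unit time, as do index arithmetic and the evaluation of one $c_{ij}$.

Let $e_{ij}=c_{i,j+1}-c_{ij}$. We use only two consequences of convexity:
\begin{equation}\label{eq:assumptions}
 e_{ij}\ge e_{i+1,j},\qquad\qquad e_{ij}\ge0\implies e_{i,j+1}\ge0 .
\end{equation}
The first is the Monge property. The second says that each row decreases strictly and then never decreases again.

We add two rows $e_{0j}=\max(e_{1j},0)$ and $e_{n+1,j}=\min(e_{nj},-1)$.
An \emph{event} is a pair $(i,j)$ with $0\le i\le n$ and $1\le j<m$. Its \emph{position} and its \emph{change in cost} are
\[
 y_{ij}=D_j-S_i,\qquad\qquad \delta_{ij}=e_{ij}-e_{i+1,j}\ge0 .
\]
For a rectangle of events $R=[i_1,i_2]\times[j_1,j_2]$, the total change is
$\delta(R)=\sum_{j=j_1}^{j_2}(e_{i_1j}-e_{i_2+1,j})$.
It is computed in constant time: sums along the original rows telescope, and we store prefix sums for the two added rows.

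Finally, let $r_j=\max\{i: e_{ij}\ge0\}\in\{0,\dots,n\}$ and $\theta_j=D_j-S_{r_j}$.
By~\eqref{eq:assumptions} the $r_j$ are nondecreasing, so one scan finds them all in time $\bigO(N)$.

\subsection{Properties}

\begin{definition}
A \emph{positional encoding} is a list of reals $p_1\le\dots\le p_{m-1}$. We write $z_j=D_j-p_j$, with $z_0=0$ and $z_m=S_n$.
The encoding is \emph{feasible} if $0\le z_j-z_{j-1}\le d_j$ for $1\le j\le m$.
\end{definition}

Every solution has a feasible encoding, in which $p_j$ is the unmet demand of the first $j$ sinks and $z_j$ is the flow they receive.
Feasible encodings take their values in $[0,\Delta]$.
With $a_+=\max(a,0)$, define
\[
 F_0(p)=\sum_{j} e_{r_j+1,j}\,p_j+\sum_{(i,j)}f_{ij}(p_j),
 \qquad
 f_{ij}(t)=\begin{cases}\delta_{ij}\,(t-y_{ij})_+&\text{if } i\le r_j,\\ \delta_{ij}\,(y_{ij}-t)_+&\text{if } i>r_j.\end{cases}
\]

\begin{theorem}\label{thm:encoding}
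The cheapest solution with a given feasible encoding $p$ can be built in time $\bigO(N)$. Its cost is $F_0(p)$ plus a constant that does not depend on $p$.
\end{theorem}

\begin{proof}
Once $p$ is fixed, the problem is balanced and has a Monge cost matrix.
The northwest corner rule is then optimal~\cite{hoffman}: it takes for $x_{ij}$ the length of $(S_{i-1},S_i]\cap(z_{j-1},z_j]$, and is computed by merging two sorted lists.
Let $i(\xi)=i$ for $\xi\in(S_{i-1},S_i]$. The mass at $\xi$ pays $c_{i(\xi),1}+\sum_{1\le j<m,\ z_j<\xi}e_{i(\xi),j}$, so the total cost is
\[
 \sum_i s_ic_{i1}+\sum_{j=1}^{m-1}\int_{D_j-p_j}^{S_n}e_{i(\xi),j}\,d\xi .
\]
When $S_{i-1}<z_j<S_i$, its derivative in $p_j$ is $e_{ij}$.
The derivative of $F_0$ is $e_{r_j+1,j}+\sum_{i\le i'\le r_j}\delta_{i'j}-\sum_{r_j<i'<i}\delta_{i'j}$, which telescopes to $e_{ij}$ as well.
\end{proof}

\subsection{Grouping events into blocks}

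The events of a rectangle involve several variables $p_j$. We now show that, for suitable rectangles, they can all be attached to one variable.

\begin{definition}
A \emph{block} of height $h$ is a nonempty set consisting of all the events in $[a2^h,(a+1)2^h)\times[b2^h,(b+1)2^h)$, for some integers $a,b$.
Heights range from $0$ to that of the lowest block containing all events, the \emph{top block}.
\emph{Splitting} a block replaces it by its children, the at most four blocks of height $h-1$ inside it.
A block $B=[i_1,i_2]\times[j_1,j_2]$ has \emph{weight} $\omega(B)=h+1$ and \emph{interval} $[y^-(B),y^+(B)]=[y_{i_2j_1},y_{i_1j_2}]$.
A nondecreasing sequence $z_1,\dots,z_{m-1}$ \emph{crosses} $B$ if $z_{j_1}\le S_{i_2}$ and $z_{j_2}\ge S_{i_1}$.
\end{definition}

The interval of a block contains the positions of all its events.
Lemma~\ref{lem:count} will show that the blocks crossed by one sequence have total weight $\bigO(N)$.

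Start from the top block, and keep splitting the blocks of positive height that are crossed by the sequence $(S_{r_j})_j$.
The resulting \emph{base blocks} partition the events. Each is of one of three kinds, and receives an \emph{owner} $o(B)$:
\begin{itemize}
 \item a \emph{central} block is a single event $(r_j,j)$, and has owner $j$;
 \item an \emph{upper} block has $i_2<r_{j_1}$, and has owner $j_1$;
 \item a \emph{lower} block has $i_1>r_{j_2}$, and has owner $j_2$.
\end{itemize}
The events and descendants of a base block inherit its owner. The modified objective is
\[
 F(p)=\sum_{j} e_{r_j+1,j}\,p_j+\sum_{(i,j)}f_{ij}\bigl(p_{o(i,j)}\bigr).
\]

\begin{definition}
An encoding is \emph{tight} if $p_j<p_{j+1}$ implies $\theta_j\le p_j$ and $p_{j+1}\le\theta_{j+1}$.
\end{definition}

\begin{lemma}\label{lem:tight}
Let $p$ be tight. Then $z_1\le\dots\le z_{m-1}$ and $F(p)=F_0(p)$. Moreover, $z$ crosses every block $B$ that has an owner and whose interval contains $p_{o(B)}$.
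\end{lemma}

\begin{proof}
If $p_l=p_{l+1}$ then $z_{l+1}=z_l+d_{l+1}$. Otherwise $z_l\le S_{r_l}\le S_{r_{l+1}}\le z_{l+1}$. Hence $z$ is nondecreasing.

Consider an event $(i,j)$ with owner $o$ and $p_o\ne p_j$.
If its base block is upper, then $p_l<p_{l+1}$ for some $o\le l<j$. Thus $z_j\ge z_{l+1}\ge S_{r_{l+1}}\ge S_{r_o}>S_i$, which gives $p_o<p_j<y_{ij}$.
If its base block is lower, then $p_l<p_{l+1}$ for some $j\le l<o$. Thus $z_j\le z_l\le S_{r_l}\le S_{r_o}<S_i$, which gives $p_o>p_j>y_{ij}$.
In both cases $f_{ij}(p_o)=f_{ij}(p_j)=0$, so $F(p)=F_0(p)$.

We have also shown that $p_o-y_{ij}$ and $p_j-y_{ij}$ always have the same sign.
So $y_{i_2j_1}\le p_{o(B)}\le y_{i_1j_2}$ implies $p_{j_1}\ge y_{i_2j_1}$ and $p_{j_2}\le y_{i_1j_2}$, which says that $z$ crosses $B$.
\end{proof}

Let $G_B(t)$ be the sum of $\delta_{ij}$ over the events of $B$ with $y_{ij}\le t$.
The terms of $F$ that involve $p_j$ have right derivative
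\[
 g_j(t)=\gamma_j+\sum_{B\text{ base},\ o(B)=j}G_B(t),
 \qquad\text{where}\quad
 \gamma_j=e_{r_j+1,j}-\sum_{B\text{ lower},\ o(B)=j}\delta(B).
\]
Among the events owned by $j$, those of upper blocks have positions above $\theta_j$, and those of lower blocks have positions below $\theta_j$.
Hence $g_j(t)\le e_{r_j+1,j}$ for $t<\theta_j$ and $g_j(t)\ge e_{r_jj}$ for $t\ge\theta_j$, so that
\begin{equation}\label{eq:sign}
 g_j(t)\ge0\iff t\ge\theta_j .
\end{equation}

Let $P_t(l)=\sum_{j\le l}g_j(t)$ for $0\le l<m$, and let $\chi^*(t)$ be the last (that is, largest) maximizer of $P_t$.
For $l<l'$ the difference $P_t(l')-P_t(l)$ is a nondecreasing right-continuous step function of $t$, and therefore so is $\chi^*$.
Let $y_{\min}<y_{\max}$ be the extreme positions of events.
By~\eqref{eq:sign}, $\chi^*(t)=0$ for $t<y_{\min}$ and $\chi^*(t)=m-1$ for $t\ge y_{\max}$. Define
\[
 p^*_j=\min\{t:\chi^*(t)\ge j\},\qquad\qquad \bar p_j=\min\bigl(\Delta,\max(0,p_j^*)\bigr).
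\]

\begin{theorem}\label{thm:reduction}
The encoding $p^*$ is tight, and $\bar p$ is the encoding of an optimal solution.
\end{theorem}

\begin{proof}
If $p^*_j\le t<p^*_{j+1}$ then $\chi^*(t)=j$. So $g_j(t)\ge0>g_{j+1}(t)$, and $\theta_j\le t<\theta_{j+1}$ by~\eqref{eq:sign}. Thus $p^*$ is tight.
The same argument for $\chi^*(t)=0$ and $\chi^*(t)=m-1$ gives $p_1^*\le\theta_1\le D_1$ and $p^*_{m-1}\ge\theta_{m-1}\ge D_{m-1}-S_n$.

The encoding $\bar p$ is also tight, because $\bar p_j<\bar p_{j+1}$ implies $p^*_j\le\bar p_j<\bar p_{j+1}\le p^*_{j+1}$.
It still satisfies $\bar p_1\le D_1$ and $\bar p_{m-1}\ge D_{m-1}-S_n$.
Together with Lemma~\ref{lem:tight}, this gives $z_0\le z_1\le\dots\le z_m$ for $\bar p$.
The inequalities $z_j-z_{j-1}\le d_j$ hold because $\bar p$ is nondecreasing with values in $[0,\Delta]$. So $\bar p$ is feasible.

Every feasible encoding $p$ satisfies
\[
 F(p)-F(0)=\int_0^\Delta\sum_{j:\,p_j>t}g_j(t)\,dt=\int_0^\Delta\Bigl(P_t(m-1)-P_t\bigl(\#\{j:p_j\le t\}\bigr)\Bigr)dt ,
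\]
and $\bar p$ minimizes the integrand for every $t\in[0,\Delta)$.
Also $F(p)\le F_0(p)$, since nondecreasing terms were moved to earlier variables and nonincreasing terms to later ones.
Hence $F_0(\bar p)=F(\bar p)\le F(p)\le F_0(p)$, and Theorem~\ref{thm:encoding} concludes the proof.
\end{proof}

\begin{definition}
A block $B$ is \emph{live} if it has an owner and its interval contains $p^*_{o(B)}$.
\end{definition}

\subsection{Subproblems}

It remains to compute the step function $\chi^*$. We do so piece by piece.

A \emph{subproblem} has a nonempty \emph{window} $[t^-,t^+)$ and a list of blocks sorted by owner.
The blocks are laid out on \emph{slots} $1,\dots,K$, with $B$ taking $\omega(B)$ consecutive slots.
The \emph{cut} $\ell\in\{0,\dots,K\}$ separates the slots up to $\ell$ from the others.
Some cuts are \emph{allowed}. These include $0$ and $K$, and none of them lies inside a block.
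Each allowed cut has a \emph{label} in $\{0,\dots,m-1\}$ and a constant $\gamma(\ell)$. For every real $t$, let
\[
 Q_t(\ell)=\gamma(\ell)+\sum_{B\text{ before }\ell}G_B(t),
\]
and let $\chi(t)$ be the last maximizer of $Q_t$. Maximizers are always taken among allowed cuts.
Like $\chi^*$, the function $\chi$ is nondecreasing and right-continuous. We maintain three invariants:
\begin{itemize}
 \item a block lies before an allowed cut if and only if its owner is at most the label of the cut;
 \item for $t$ in the window, the label of $\chi(t)$ is $\chi^*(t)$;
 \item every block of the list has $p^*_{o(B)}\in[t^-,t^+]$.
\end{itemize}
The initial subproblem has window $[y_{\min},y_{\max})$, all the base blocks, and one cut with constant $\sum_{j\le l}\gamma_j$ for each label $l$.

The following three operations preserve the invariants.
\begin{itemize}
 \item \emph{Splitting} a block of the list. No allowed cut is placed between its children.
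 \item \emph{Removing} a block with $y^+(B)\le t^-$ or $y^-(B)\ge t^+$. On the window, $G_B$ is then the constant $\delta(B)$ or $0$, which we add to the constants of the later cuts. If several allowed cuts now coincide, we keep the last one among those with the largest constant.
 \item \emph{Dividing} at a threshold $t\in(t^-,t^+)$ for which $\chi(t)$ is known. One new subproblem takes the window $[t^-,t)$ and everything up to the cut $\chi(t)$. The other takes $[t,t^+)$ and everything from this cut on.
\end{itemize}

An endpoint of the interval of a block is \emph{pending} if it lies in $(t^-,t^+)$.
If a block has no pending endpoint and cannot be removed, its interval contains $[t^-,t^+]$. Such a block is live and has positive height.
\emph{Cleaning} a subproblem means removing or splitting blocks without a pending endpoint until none is left.
It is done in one scan, in time linear in $K$ plus the weight of the blocks created.

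For a slot $k$, let $q_k=\inf\{t:\chi(t)\ge k\}\in[-\infty,+\infty]$, so that $q_k\le t$ if and only if $\chi(t)\ge k$.
If $k$ belongs to the block $B$, the invariants show that $p^*_{o(B)}$ is the point of $[t^-,t^+]$ nearest to $q_k$.
Counting a block among its own descendants, we obtain:
\begin{equation}\label{eq:live}
 \text{a descendant of $B$ is live if its interval contains $q_k$ and a point of the window.}
\end{equation}

\subsection{Testing a threshold lazily}

Fix a subproblem and a threshold $t$ in its window.
Computing $G_B(t)$ exactly may take time exponential in $\omega(B)$, so we work with bounds that are refined on demand.

\begin{definition}
A \emph{bracket of width $w\ge0$} for $B$ is a pair $G^-,G^+$ such that
\[
 G_B(t')\le G^-\le G_B(t)\le G^+\le G_B(t+w)\qquad\text{for all }t'<t-w,
\]
and $G^-=G^+$ if $w=0$. The \emph{margin} of $B$ is $\mu(B)=\min\bigl(t-y^-(B),\,y^+(B)-t\bigr)_+$.
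\end{definition}

\begin{lemma}\label{lem:bracket}
A bracket of width $\mu(B)$ can be computed in time $\bigO(\omega(B))$.
\end{lemma}

\begin{proof}
Write $B=[i_1,i_2]\times[j_1,j_2]$ and omit $B$ from $\mu$ and $y^\pm$.
If $\mu=0$, then $G_B(t)$ is $0$, $\delta_{i_2j_1}$ or $\delta(B)$, according to whether $t<y^-$, $t=y^-$ or $t\ge y^+$.

Suppose $\mu=t-y^->0$. Two binary searches find the rectangle $R$ of events $(i,j)\in B$ with $y_{ij_1}\le t$ and $y_{i_2j}\le t$.
It contains every event of $B$ with position at most $t$.
Its events satisfy $y_{ij}=y_{ij_1}+y_{i_2j}-y^-\le t+\mu$. So $G^-=0$ and $G^+=\delta(R)$ form a bracket.

Suppose $\mu=y^+-t>0$. Let $R$ be the rectangle of events $(i,j)\in B$ with $y_{ij_2}>t$ and $y_{i_1j}>t$.
It contains every event of $B$ with position above $t$.
Its events satisfy $y_{ij}=y_{ij_2}+y_{i_1j}-y^+>t-\mu$. So $G^-=\delta(B)-\delta(R)$ and $G^+=\delta(B)$ form a bracket.
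\end{proof}

To narrow a bracket we use heap selection: the $k$ first elements of a heap-ordered tree of bounded degree, given by its root and constant-time access to children, can be found in time $\bigO(k)$ (see~\cite{frederickson} and~\cite[Theorem~3.4]{kkzz}).

\begin{lemma}\label{lem:steps}
There is a procedure that starts from the bracket of Lemma~\ref{lem:bracket} and can be advanced in constant-time \emph{steps} as long as the width is positive, with the following properties.
\begin{enumerate}
 \item It always holds a bracket for $B$, whose width never increases.
 \item It marks as \emph{opened} some descendants of $B$ of positive height, together with their ancestors up to $B$. Their total weight is at most proportional to the number of steps.
 \item If a step is made while the width is $w$, the number of steps up to and including it is $\bigO(\omega(B)+W)$, where $W$ is the total weight of the opened blocks of margin at least $w$.
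\end{enumerate}
\end{lemma}

\begin{proof}
The margin of a child is at most that of its parent, so the descendants of $B$ with positive margin form a tree. They all have positive height.
Replace each block $B'$ of this tree by a path of $\omega(B')$ copies.
Order the copies by decreasing margin, then by decreasing height, then by the coordinates of the block, then along the path. This is a heap order.

Phase $i=0,1,\dots$ selects the first $2^i\omega(B)$ copies, or all copies if there are fewer, and opens the blocks that have a selected copy.
At most one block is partly selected, so the opened weight is at most twice the number of selected copies.
The unopened children of opened blocks partition $B$.
The sum of their brackets from Lemma~\ref{lem:bracket} is a bracket for $B$, whose width is their largest margin. It replaces the previous bracket at the end of the phase.
The phase takes time $\bigO(2^i\omega(B))$, and we slice this computation into steps.

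The opened sets are nested, and the first two properties follow.
If phase $i$ ends with width $w>0$, then $2^i\omega(B)$ copies were selected, all with margin at least $w$.
Phases $0$ to $i+1$ take $\bigO(2^i\omega(B))=\bigO(W)$ steps in total. Phase $0$ alone takes $\bigO(\omega(B))$ steps. This gives the third property.
\end{proof}

We now define $\textsc{Test}(t,a_0,b_0)$, where $a_0\le b_0$ are cuts and $b_0$ is allowed.
Its \emph{range} is the set of slots $(a_0,b_0]$, of length $L=b_0-a_0$.
It maintains allowed cuts $a\le b$, which are initially the first allowed cut from $a_0$ on, and $b_0$. If $L=0$ it returns them at once.

Otherwise, it starts the procedure of Lemma~\ref{lem:steps} for every block between $a$ and $b$.
Each bracket is stored in the first slot of its block, and all other slots hold the bracket $(0,0)$ of width $0$.
Let $Q^-(\ell)$ and $Q^+(\ell)$ be $\gamma(\ell)$ plus the sum of the current values $G^-$, respectively $G^+$, up to slot $\ell$.

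The test builds a complete $4$-ary tree on the slots $(a_0,a_0+4^H]$, adding dummy slots if needed, with $H\ge1$ and $L\le4^H\le4L$.
Each node stores, for its own slots, the sums of the $G^\pm$, a slot of largest width, and the last maximizers of $Q^\pm$ with their values, the sums being counted from the left end of the node.
As in any segment tree, these data are recomputed from the children in constant time, and answer range queries inside a node of height $h$ in time $\bigO(h+1)$.

The test then calls Algorithm~\ref{alg:refine} on the root $\lceil\Gamma L/2^H\rceil$ times, for a constant $\Gamma$ fixed below, and returns $a$ and $b$.
It is \emph{conclusive} if $a=b$.
Ideally we would always refine the widest bracket between $a$ and $b$, but finding it costs logarithmic time per step. The double recursion approximates this order in constant time per step.

\begin{algorithm}[ht]
\caption{$\textsc{Refine}(\nu)$, for a node $\nu$ with slots $(\lambda,\rho]$}
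\label{alg:refine}
\begin{algorithmic}
\If{$\nu$ is a leaf}
  \State Make one step for the block stored at $\nu$, and update the data of $\nu$
\Else
  \For{two iterations}
    \State \textbf{if} $a\ge\lambda$ \textbf{then} $a\gets$ the last maximizer of $Q^-$ on $[a,\min(b,\rho)]$
    \State \textbf{if} $b\le\rho$ \textbf{then} $b\gets$ the last maximizer of $Q^+$ on $[\max(a,\lambda),b]$
    \State $Z\gets(a,b]\cap(\lambda,\rho]$ and $w\gets$ the largest width in $Z$, or $0$ if $Z$ is empty \Comment{a \emph{visit} of $\nu$}
    \If{$w>0$}
      \State Call \textsc{Refine} on a child that contains a slot of $Z$ of width $w$
      \State Update the data of $\nu$
    \EndIf
  \EndFor
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{definition}
A test that returns $a,b$ is \emph{anchored} if $\chi(t)\le b_0$ and, in addition, either $\chi(t)\ge a_0$ or $a_0\le\chi(t')<b$ for some $t'\ge t$.
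It is \emph{productive} if it is anchored and not conclusive.
\end{definition}

\begin{theorem}\label{thm:test}
For a suitable constant $\Gamma$, a test takes time $\bigO(L+1)$ and has the following properties.
\begin{enumerate}
 \item $\chi(t')\notin[a_0,a)$ for all $t'\ge t$, and $\chi(t')\notin(b,b_0]$ for all $t'\le t$.
 \item If the test is productive, the live blocks that it opens have total weight at least $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set-up takes time $\bigO(L+1)$. A call at height $h$ takes time $T(h)\le2T(h-1)+\bigO(h)$, which is $\bigO(2^h)$. This gives the time bound.

\emph{First property.} We show that it holds at all times. Suppose $a$ moves to $a'$, and let $\ell\in[a,a')$ be allowed. For $t'\ge t$,
\[
 Q_{t'}(a')-Q_{t'}(\ell)\ge Q^-(a')-Q^-(\ell)\ge0,
\]
so $\ell\ne\chi(t')$. Suppose $b$ moves to $b'$, and let $\ell\in(b',b]$ be allowed. For $t'\le t$,
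\[
 Q_{t'}(\ell)-Q_{t'}(b')\le Q^+(\ell)-Q^+(b')<0,
\]
so again $\ell\ne\chi(t')$.

The same comparisons, made with the outer inequalities of the brackets, show that at every visit
\begin{align}
 a\ge\lambda&\implies\chi(t')\notin(a,\min(b,\rho)]\quad\text{for all }t'<t-w,\label{eq:left}\\
 b\le\rho&\implies\chi(t')\notin[\max(a,\lambda),b)\quad\text{for all }t'\ge t+w.\label{eq:right}
\end{align}

\emph{Good visits.} Assume from now on that the test is productive. In particular $\chi(t)\le b$ at all times.
Call a visit \emph{good} if $w>0$ and $|q_k-t|\le w$ for all $k\in Z$.
We claim that a visit with $w>0$ is good if and only if
\begin{equation}\label{eq:good}
 \bigl(a<\lambda\implies|q_{\lambda+1}-t|\le w\bigr)\quad\text{and}\quad\bigl(b>\rho\implies|q_\rho-t|\le w\bigr).
\end{equation}
The condition is necessary, since the slots it involves belong to $Z$.
Conversely, assume~\eqref{eq:good}. As $q$ is nondecreasing, we need $q_k\ge t-w$ for the first slot of $Z$, and $q_k\le t+w$ for the last.

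For the first slot, this is given if $a<\lambda$. Otherwise, let $t'<t-w$.
We have $\chi(t')\le b$, and if $b>\rho$ then $q_\rho>t'$ gives $\chi(t')<\rho$.
So $\chi(t')\le a$ by~\eqref{eq:left}. Hence $q_{a+1}\ge t-w$.

For the last slot, this is given if $b>\rho$. Otherwise we must show $\chi(t+w)\ge b$.
If $a<\lambda$, then $q_{\lambda+1}\le t+w$ gives $\chi(t+w)>\lambda$, and~\eqref{eq:right} concludes.
If $a\ge\lambda$, then~\eqref{eq:right} and the first property give $\chi(t')\notin[a_0,b)$ for all $t'\ge t+w$.
The threshold $t$ or $t'$ that anchors the test is therefore smaller than $t+w$.
Hence $\chi(t+w)\ge a_0$, and so $\chi(t+w)\ge b$. The claim is proved.

Now fix a node. Over its successive visits, $w$ never increases, and each of the conditions $a<\lambda$ and $b>\rho$ changes at most once.
While neither changes, \eqref{eq:good} compares $w$ with a fixed number.
Therefore a good visit of this node is followed by one that is not good at most three times during the whole test.

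\emph{Second property.} Say that a call is good if it is a call on the root, or if it is made from a good visit.
The first visit of a good call on an inner node is good.
Indeed, at the root \eqref{eq:good} is vacuous, and $w>0$ because $a<b$ gives both $Q^-(b)<Q^-(a)$ and $Q^+(b)\ge Q^+(a)$.
At another node, the first two updates change nothing, as the parent has just made them on larger ranges. So $w$ is the same as at the parent, and $Z$ is a subset of the parent's.

Let $n_h$ be the number of good calls at height $h$. We have shown that $n_{h-1}\ge2n_h-3\cdot4^{H-h}$. Hence
\[
 n_0\ \ge\ 2^Hn_H-3\sum_{h=1}^H2^{h-1}4^{H-h}\ \ge\ \Gamma L-6L .
\]
A good call on a leaf $k$ makes a step while the width of its bracket is some $w\ge|q_k-t|$ with $w>0$.
The interval of a block of margin at least $w$ contains both $t$ and $q_k$, so the opened blocks of such margin are live by~\eqref{eq:live}.
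Apply Lemma~\ref{lem:steps} to the last good call on each leaf, and sum.
This gives $n_0\le C(L+W)$, where $W$ is the weight of the live opened blocks and $C$ is an absolute constant.
With $\Gamma=2C+6$ we obtain $W\ge L$.
\end{proof}

\subsection{Testing many thresholds in one round}

Consider a clean subproblem with $K\ge1$ slots. Choose one pending endpoint for each block, and let $\eta_k$ be the endpoint chosen for the block of slot $k$.
Dividing at a single threshold may leave almost all the $\eta_k$ pending, for instance when they are sorted. We therefore use a nondecreasing list of thresholds, one for each slot.

The list is produced by a soft heap~\cite{chazelle}, used as a max-heap with error rate $1/8$.
This deterministic structure supports insertion and extraction in constant amortized time.
It may lower the current key of an element to the key of another inserted element, and never raises a key.
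An extraction returns an element of largest current key.
After $I$ insertions, at most $I/8$ of the elements still in the heap have a lowered key.

\begin{lemma}\label{lem:guess}
In time $\bigO(K)$ we can find thresholds $\tau_1\le\dots\le\tau_K$ among the $\eta_k$ such that at least $3K/8$ slots satisfy
\begin{equation}\label{eq:separated}
 q_k\le\tau_k\le\eta_k\qquad\text{or}\qquad\eta_k\le\tau_k<q_k .
\end{equation}
\end{lemma}

\begin{proof}
For $k=1,\dots,K$, insert two copies of $\eta_k$, then extract one element and let $\pi_k$ be its current key. Set $\tau_k=\min_{k'\ge k}\pi_{k'}$.

Let $(k_0,k_1]$ be a maximal run of slots on which $\tau_k$ has a constant value $\tau$.
Then $\pi_{k_1}=\tau$ and all later extracted keys are larger. So an element that is in the heap after time $k_1$ is never extracted. The same holds for time $k_0$.
Choose $k\in[k_0,k_1]$ such that $q\le\tau$ on $(k_0,k]$ and $q>\tau$ on $(k,k_1]$.

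The $k-k_0$ copies extracted at times in $(k_0,k]$ come from slots in $(k_0,k]$, and their original keys are at least $\tau$. Their slots satisfy the first alternative of~\eqref{eq:separated}.
Of the $2(k_1-k)$ copies inserted at times in $(k,k_1]$, at least $k_1-k$ are never extracted. Their current keys at time $k_1$ are at most $\tau$. Their slots satisfy the second alternative, unless these keys were lowered.

At the end, at most $2K/8$ elements of the heap have a lowered key.
Summing over the runs, we find at least $3K/4$ copies whose slots satisfy~\eqref{eq:separated}, and hence at least $3K/8$ such slots.
\end{proof}

Algorithm~\ref{alg:sweeps} tries to compare each $q_k$ with $\tau_k$.
A backward sweep computes upper bounds $\beta(k)$ on $\chi(\tau_k)$ at some marked slots. A forward sweep then records exact values.
Both sweeps take longer strides where the tests have longer ranges.

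\begin{algorithm}[ht]
\caption{The two sweeps, with $\varepsilon=1/24$}
\label{alg:sweeps}
\begin{algorithmic}
\State $k\gets K$ and $b\gets K$; mark $0$ and set $\beta(0)\gets0$
\While{$k>0$} \Comment{backward sweep}
  \State $(a,b)\gets\textsc{Test}(\tau_k,k,b)$
  \State Mark $k$ and set $\beta(k)\gets b$
  \State $k\gets\max\bigl(0,\ k-1-\lfloor\varepsilon(b-k)\rfloor\bigr)$
\EndWhile
\State $A\gets0$
\While{$k<K$} \Comment{forward sweep}
  \State $\sigma\gets$ the first mark larger than $k+\varepsilon(k-A)_+$, or $K$ if there is none
  \State $(a,b)\gets\textsc{Test}(\tau_\sigma,A,\beta(\sigma))$
  \State \textbf{if} $a=b$ \textbf{then} record $\chi(\tau_\sigma)=a$ and set $A\gets a$
  \State $k\gets\sigma$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{definition}
A slot $k$ is \emph{settled} if some recorded threshold $t$ satisfies $t\le\tau_k$ and $\chi(t)\ge k$, or satisfies $t\ge\tau_k$ and $\chi(t)<k$.
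\end{definition}

\begin{theorem}\label{thm:sweeps}
Algorithm~\ref{alg:sweeps} takes time $\bigO(K)$ and records only correct values.
It leaves at most $K/8+2W$ slots unsettled, where $W$ is the total weight of the distinct live blocks opened by its tests.
\end{theorem}

\begin{proof}
\emph{Correctness.} By induction and the first property in Theorem~\ref{thm:test}, every mark $\sigma>0$ satisfies $\beta(\sigma)\ge\max(\sigma,\chi(\tau_\sigma))$, and $\beta$ is nondecreasing.
In the same way, every forward test starts with $A\le\chi(\tau_\sigma)\le\beta(\sigma)$. It is thus anchored, and it returns $\chi(\tau_\sigma)$ if it is conclusive.

\emph{Time.} Write $\sigma^-$ for the mark preceding a mark $\sigma>0$. By construction,
\begin{equation}\label{eq:stride}
 \sigma-\sigma^--1\le\varepsilon(\beta(\sigma)-\sigma),
 \qquad\text{and}\qquad
 \varepsilon(\beta(\sigma)-\sigma)<\sigma-\sigma^-\ \text{ if }\sigma^->0 .
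\end{equation}
Hence $\sum_\sigma(\beta(\sigma)-\sigma)\le K/\varepsilon+K$.
The backward test at $\sigma^-$ has length $(\beta(\sigma)-\sigma)+(\sigma-\sigma^-)$.
A forward test has length at most $(\beta(\sigma)-\sigma)+(\sigma-k)+(k-A)_+$, where $(k-A)_+\le(\sigma-k)/\varepsilon$ except possibly in the last iteration.
All these lengths add up to $\bigO(K)$.

\emph{Unsettled slots.} Call a slot \emph{covered} if it lies in the range of a productive test.
Take a minimal family of productive tests whose ranges contain all covered slots.
Each slot lies in at most two of these ranges, so each block is opened by at most two of these tests.
By Theorem~\ref{thm:test}, at most $2W$ slots are covered.

It remains to count the slots that are neither settled nor covered.
Consider a forward iteration from $k$ to $\sigma$, and let $A$ and $A'$ be the values of the variable $A$ before and after it. Suppose $i\in(k,\sigma]$ is such a slot.
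Then $i>A$, or an earlier record would settle it.
The test is conclusive, or it would cover $i$. So $A'=\chi(\tau_\sigma)$ is recorded.
Since this record does not settle $i$, we have
\[
 A<i\le A'\qquad\text{and}\qquad i<\sigma .
\]
In particular $A'>k$. So the slots $i\le k+\varepsilon(k-A)_+$ account for at most $\varepsilon(A'-A)$ possibilities.

Suppose now that $i>k+\varepsilon(k-A)_+$. By the choice of $\sigma$, we have $\sigma^-<i<\sigma$.
We claim that $A'\ge\beta(\sigma^-)$. Otherwise $\sigma^-<\chi(\tau_\sigma)<\beta(\sigma^-)$, and in particular $\sigma^->0$.
The backward test at $\sigma^-$ is then anchored, with $t'=\tau_\sigma$. It is not conclusive, by the first property in Theorem~\ref{thm:test}.
Its range $(\sigma^-,\beta(\sigma)]$ contains $i$, so $i$ is covered, a contradiction.
By~\eqref{eq:stride}, the claim and the inequality $\sigma>A$, the number of possibilities for $i$ in this case is at most
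\[
 \varepsilon\bigl(\beta(\sigma)-\sigma\bigr)\le\varepsilon\bigl(\beta(\sigma)-\beta(\sigma^-)\bigr)+\varepsilon(A'-A).
\]
The differences $A'-A$ are nonnegative and sum to at most $K$, and so do the differences $\beta(\sigma)-\beta(\sigma^-)$.
So at most $3\varepsilon K=K/8$ slots are neither settled nor covered.
\end{proof}

Algorithm~\ref{alg:main} is the complete method. We call one iteration of its loop a \emph{round}.
It never needs to know which blocks are live or which tests are anchored.

\begin{algorithm}[ht]
\caption{Linear-time 1D unbalanced transportation}
\label{alg:main}
\begin{algorithmic}
\State Compute the base blocks, then build and clean the initial subproblem
\While{some subproblem has $K\ge1$ slots}
  \State Compute its thresholds with Lemma~\ref{lem:guess}, and run Algorithm~\ref{alg:sweeps}
  \If{at most $K/4$ slots are unsettled}
    \State Divide the subproblem at all distinct recorded thresholds \Comment{dividing round}
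  \Else
    \State Split every block opened by a test of this round, parents first \Comment{splitting round}
  \EndIf
  \State Clean the resulting subproblems
\EndWhile
\State Read $p^*$ from the windows and labels, and build the solution with encoding $\bar p$
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}

\begin{theorem}\label{thm:main}
For sorted points, arbitrary real supplies and demands, and any convex cost, Algorithm~\ref{alg:main} returns an optimal solution of 1D UOT in deterministic time $\bigO(n+m)$.
\end{theorem}

\begin{proof}
Every base block is a child of a block crossed by $(S_{r_j})_j$.
By Lemma~\ref{lem:count} below, the base blocks have total weight $\bigO(N)$. They are found, and sorted by owner with buckets, in time $\bigO(N)$.
By Theorem~\ref{thm:reduction} and Lemma~\ref{lem:tight}, every live block is crossed by the nondecreasing sequence $(D_j-p_j^*)_j$. So the live blocks have total weight $\bigO(N)$ as well.

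A round on $K$ slots takes time $\bigO(K)$, plus time proportional to the weight of the blocks created by cleaning.
Dividing sends each block to exactly one subproblem, so a block is split at most once during the whole algorithm. We bound the total work in three parts.
\begin{itemize}
 \item In a splitting round, Theorem~\ref{thm:sweeps} gives $W\ge K/16$, and these live blocks are split. So the values of $K$ over all splitting rounds sum to $\bigO(N)$.
 \item The blocks opened in a round have weight $\bigO(K)$, and cleaning splits only live blocks. So the blocks that are ever split have total weight $\bigO(N)$. The same is then true of all blocks that ever appear in a subproblem.
 \item In a dividing round, at least $3K/8-K/4=K/8$ slots are settled and satisfy~\eqref{eq:separated}. Let $k$ be one of them. If $q_k\le\tau_k\le\eta_k$, it is settled by a threshold $t\le\tau_k$ with $\chi(t)\ge k$, so its new window ends at or before $\eta_k$. If $\eta_k\le\tau_k<q_k$, it is settled by a threshold $t\ge\tau_k$ with $\chi(t)<k$, so its new window starts at or after $\eta_k$. Thus blocks of total weight at least $K/8$ lose a pending endpoint. Windows only shrink, so this happens at most twice to each block. Hence the values of $K$ over all dividing rounds sum to $\bigO(N)$.
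\end{itemize}

The loop therefore ends after time $\bigO(N)$.
At that point the windows partition $[y_{\min},y_{\max})$. Each subproblem has a single cut, whose label is the value of $\chi^*$ on its window.
So $p_j^*$ is the smallest left end of a window with label at least $j$, or $y_{\max}$ if there is none. These are suffix minima over the labels.
Theorems~\ref{thm:reduction} and~\ref{thm:encoding} turn $p^*$ into an optimal solution in time $\bigO(N)$.
\end{proof}

\begin{lemma}\label{lem:count}
The blocks crossed by a nondecreasing sequence $z$ have total weight $\bigO(N)$.
\end{lemma}

\begin{proof}
Index the blocks of height $h$ by the integers $a,b$ of their definition. Take two distinct blocks with the same value of $a+b$.
We can name them $[i_1,i_2]\times[j_1,j_2]$ and $[i_1',i_2']\times[j_1',j_2']$ so that $j_2<j_1'$ and $i_1>i_2'$.
If both were crossed, we would have $z_{j_2}\ge S_{i_1}>S_{i_2'}\ge z_{j_1'}$, which is impossible.
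So at most $N/2^h+1$ blocks of height $h$ are crossed. There are $\bigO(\log N)$ heights, and $\sum_h(h+1)(N/2^h+1)=\bigO(N)$.
\end{proof}

The bound of Theorem~\ref{thm:main} is optimal, since every solution of a balanced instance has at least $N/2$ nonzero entries.
For unsorted points it gives $\bigO(N\log N)$ for every convex cost.
It also extends to the whole class of matrices studied in~\cite{aggarwal}.

\begin{theorem}
Let $c$ be a Monge matrix in which every row is nonincreasing and then nondecreasing, with entries available in constant time.
The unbalanced transportation problem with costs $c$ and arbitrary real masses can be solved in deterministic time $\bigO(n+m)$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses only~\eqref{eq:assumptions}, whose second part may fail if a row is constant before it reaches its minimum.
Let $k_i$ be the column of the leftmost minimum of row $i$. In a Monge matrix the $k_i$ are nondecreasing, and they can be computed in time $\bigO(N)$~\cite{smawk}.
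For every $\zeta>0$, the matrix $c_{ij}+\zeta|j-k_i|$ is a sum of two Monge matrices. Its row $i$ decreases strictly up to $k_i$ and then increases, so it satisfies~\eqref{eq:assumptions}.

Run the algorithm on this matrix with a formal $\zeta$, storing costs as pairs and comparing them lexicographically.
Costs are only added, subtracted and compared, so this run coincides with the run for every sufficiently small real $\zeta>0$.
Its output is optimal for all these values of $\zeta$, and hence for $\zeta=0$.
\end{proof}

\section{Implementation}

The algorithm never builds the cost matrix, and uses $\bigO(N)$ memory.
Every threshold is a difference $D_j-S_i$ of prefix sums, and masses are never multiplied or divided. Integer masses therefore give an integer solution.
We have not implemented the algorithm. Its constants are large and we have not tried to reduce them, so we make no claim that it outperforms the code of~\cite{gouvine} in practice.

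\section{Conclusion}

Once the points are sorted, unbalanced transportation on the line can be solved in linear time, for every convex cost and arbitrary real masses.
Compared with~\cite{gouvine}, this removes the logarithmic factor for the absolute value, and replaces $nm\log(n+m)$ by $n+m$ for the other convex costs.

The proof rests on two facts. The optimum crosses blocks of linear total weight. A round that fails to compare most blocks with their thresholds has necessarily opened many of the crossed blocks.

Our argument needs the positions to be monotonic, which fails when supply may be discarded as well as demand. It does not settle whether that two-sided problem, with arbitrary masses, can be solved in linear time.

\end{document}
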